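# Arbitrary-Accuracy Uniform Approximation of Volume-Preserving Maps by Additive Coupling Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many layers and hidden neurons an additive coupling network (NICE, RevNet) needs to approximate volume-preserving maps in the uniform norm. For every $d\ge3$ and every split of the coordinates, we construct one architecture that approximates each $C^1$ embedding of the cube with Jacobian determinant $1$ to arbitrary accuracy. It has $O(d^9)$ layers, one hidden neuron per layer and a single explicit smooth activation, and it uses no padding, scaling or permutation layers. No other $C^1$ embedding can be approximated at any size. This answers a question of Zhu, Jin and Tang, with a size that depends on neither the target nor the accuracy. For ReLU, the same depth suffices with wider layers. The restriction on the dimension is sharp, since no fixed depth is universal in the plane.

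## 1 Introduction

An additive coupling layer splits the coordinates into two blocks and adds a function of one block to the other. Compositions of such layers, known as NICE [5] and RevNet [7], are explicitly invertible and preserve volume, which makes them natural models of incompressible dynamics. Their approximation theory [18], like that of holomorphic and symplectic shears [1, 9, 17], composes many small steps, so the depth grows with the target and the accuracy. For scalar functions there is also a fixed-size theory, which began with Maiorov and Pinkus [13]. Cheng, Wang and Wang [4] recently reduced the size to the optimal $d+1$ neurons. They compute the address of the grid cell containing the input, add it to an offset, and read the answer from an activation that lists all finite tables. We carry this address-and-lookup idea over to coupling networks and answer two questions.

**Which maps can be approximated uniformly?** Zhu, Jin and Tang [18] proved $L^p$ approximation of bounded injective measure-preserving maps, and uniform approximation of divergence-free flows. They left uniform approximation beyond flows open, and conjectured that it holds under additional assumptions on the map [18, Section 6]. Among $C^1$ embeddings $f$ of a cube, we show that the exact condition is $\det Df\equiv1$. If the network may grow, sufficiency reduces to their theorem on flows by a classical isotopy argument (Lemma 4.2). The main difficulty lies in the next question.

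**Must the network grow?** Three additive layers suffice when the input is padded with $d$ zeros [10], because the padding provides free working space. Without padding, every coordinate carries data and no layer can compress volume to make room. To our knowledge, no depth bound independent of the target and the accuracy was known in this case. We prove that **a fixed size suffices exactly when $d\ge3$** (Theorems 4.3 and 4.8). The same threshold separates finite from infinite $L^2$ diameter for groups of volume-preserving diffeomorphisms [6, 15], although we do not use those results.

**Lookup without discontinuities.** A continuous address takes meaningless values between grid cells. For this reason, the continuous construction of [4] has only an $L^p$ guarantee. Invertibility lets us remove this error. We store planar *maps* side by side in one table, apply the inverse of the addressed entry, translate, and apply the entry again. Between cells we switch the translation off, and the two wrong lookups cancel exactly.

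*Table 1. Approximation by coupling networks. "Grows" means that the construction depends in size on the target or the accuracy.*

| Reference | Layers | Targets | Error | Depth | Neurons |
|---|---|---|---|---|---|
| Teshima et al. [16] | affine coupling and linear | diffeomorphisms | $L^p$ | grows | grows |
| Koehler et al. [10] | affine coupling | distributions | $W_2$ | 3 | grows |
| Koehler et al. [10] | additive, $d$ padded zeros | distributions | $W_2$ | 3 | grows |
| Zhu et al. [18] | additive | measure-preserving maps | $L^p$ | grows | grows |
| Zhu et al. [18] | additive | divergence-free flows | uniform | grows | grows |
| Theorem 4.3 | additive | embeddings with $\det Df=1$, $d\ge3$ | uniform | $O(d^9)$ | $O(d^9)$ |

Our **main contributions**, compared with earlier work in Table 1, are the following.

1. **Fixed size.** For $d\ge3$, one architecture with $O(d^9)$ hidden neurons is uniformly universal for volume-preserving embeddings (Theorem 4.3). In particular, the size needed for an incompressible flow is independent of the time horizon.
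2. **Fixed depth for standard activations.** The depth bound holds for every continuous nonpolynomial activation, and deeper additive networks approximate nothing more (Corollary 4.4).
3. **Necessity.** The determinant condition and the restriction $d\ge3$ are both necessary, and at least $d$ neurons are required (Section 4.2).

Section 2 fixes notation, Section 3 develops the lookup construction, and Section 4 assembles the network and states the obstructions. Section 5 discusses what remains open. The geometric proofs are in the appendices.

## 2 Setting

**Targets.** Let $d\ge2$ and $Q:=[-1,1]^d$. An *embedding of $Q$* is an injective $C^1$ map, with invertible derivative, from a neighborhood of $Q$ to $\mathbb R^d$. Let $\mathcal V_d$ be the set of embeddings with $\det Df\equiv1$. Smooth means $C^\infty$, and all diffeomorphisms are smooth and orientation-preserving. The *support* of a diffeomorphism is the closure of the set of points it moves. Constants in bounds of the form $O(d^k)$ are absolute.

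**Networks.** Fix any split $\mathbb R^d=\mathbb R^m\times\mathbb R^{d-m}$ with $1\le m<d$. An *additive coupling layer* has one of the forms
$$(x,y)\mapsto(x+t(y),\,y),\qquad (x,y)\mapsto(x,\,y+t(x)),$$
with $t$ continuous. Let $\mathcal C(L)$ be the set of compositions of $L$ layers that alternate between the two forms, starting with the first. For an activation $\phi$, let $\mathcal N(L;\phi)\subset\mathcal C(L)$ be the subclass in which every shift has one hidden neuron:
$$t(z)=\boldsymbol a\,\phi(\boldsymbol w\cdot z+b)+\boldsymbol c .$$

**Definition 2.1 (Universality and minimal size).** A class of maps is *universal* if every $f\in\mathcal V_d$ is a uniform limit on $Q$ of its members. Let $\nu_d$ be the least $L$ such that $\mathcal N(L;\phi)$ is universal for some continuous $\phi$, with $\nu_d=\infty$ if there is none. Our bounds on $\nu_d$ hold for every split.

**Cost.** We write $x_i\mathrel{+}=g$ for the map that adds $g$ to $x_i$ and fixes the other coordinates. An *elementary shear* is a map $x_i\mathrel{+}=g(x_j)$ with $i\ne j$ and $g$ continuous. For continuous $F:\mathbb R^d\to\mathbb R^d$, let $\operatorname{cost}(F)$ be the least $N$ such that $F$ is a locally uniform limit of compositions of $N$ elementary shears. Composition is continuous under locally uniform convergence, so
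$$\operatorname{cost}(FG)\le\operatorname{cost}(F)+\operatorname{cost}(G),\qquad \operatorname{cost}\big(\lim_kF_k\big)\le\sup_k\operatorname{cost}(F_k).\tag{1}$$
Here and below, juxtaposition denotes composition. The three shears $s\mathrel{+}=t/\lambda$, $\ t\mathrel{-}=\lambda s$, $\ s\mathrel{+}=t/\lambda$ compose to the *quarter turn*
$$(s,t)\mapsto(t/\lambda,\,-\lambda s).\tag{2}$$
A *one-coordinate map* is a diffeomorphism that changes only one coordinate. It need not preserve volume.

**Shifted grids.** All our addresses come from the following standard cover.

**Lemma 2.2.** Let $K\subset\mathbb R^n$ be compact and $\delta>0$. There are finite families $\mathcal B_0,\dots,\mathcal B_n$ of closed axis-parallel cubes and smooth functions $\chi_0,\dots,\chi_n:\mathbb R^n\to[0,1]$ such that:

- every cube meets $K$ and has side at most $\delta$, and the cubes within each family are disjoint;
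- $\chi_j$ is supported in the interiors of the cubes of $\mathcal B_j$, and $\sum_j\chi_j=1$ on $K$.

*Proof.* Shift the grid of mesh $\delta$ by $\frac{j\delta}{n+1}(1,\dots,1)$ for $j=0,\dots,n$. Each coordinate of a point lies on a wall of at most one grid. Hence every point is interior to a cube of some grid. By compactness, finitely many slightly shrunken open cubes still cover $K$. Take a subordinate partition of unity and sum it within each grid. ∎

## 3 Lookup tables for planar maps

We first reduce networks to elementary shears. We then show that a whole family of planar maps costs little more than a single table of its members. Throughout this section $d\ge3$, $n:=d-2$, and points are written $(u,w)\in\mathbb R^2\times\mathbb R^n$.

### 3.1 One neuron per shear

**The lookup activation.** Following [4], list all words in $\{0,\dots,p\}^p$ in lexicographic order, for $p=1,2,\dots$, and concatenate them into a sequence $b_0,b_1,\dots$. Put $b_k:=0$ for $k<0$. For $k\in\mathbb Z$ and $t\in[0,1]$, define
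$$\sigma(k+t):=(1-\omega(t))\,b_k+\omega(t)\,b_{k+1},\qquad \omega(t):=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}},\tag{3}$$
with $\omega(0)=0$ and $\omega(1)=1$. The function $\sigma$ is smooth.

As with the activation of [8], one neuron approximates any continuous univariate function $g$. Suppose that $|g|<G$ on $[-r,r]$. Take $p\ge2$ equally spaced nodes $t_0=-r,\dots,t_{p-1}=r$. The word with letters $\lfloor p(g(t_k)+G)/(2G)\rfloor$ starts at some position $N$ of the list. Therefore
$$-G+\frac{2G}{p}\,\sigma\Big(N+\frac{(p-1)(t+r)}{2r}\Big)\tag{4}$$
differs from $g(t)$ on $[-r,r]$ by at most $2G/p$ plus the oscillation of $g$ between consecutive nodes. This error tends to zero as $p\to\infty$.

**Lemma 3.1.** If $\operatorname{cost}(F)\le N$, then $F$ is a locally uniform limit of networks in $\mathcal N(14N;\sigma)$.

*Proof.* If $x_i$ and $x_j$ lie in different blocks, then $x_i\mathrel{+}=g(x_j)$ is a coupling layer. Otherwise, choose $x_k$ in the other block, move $x_j$ into position $k$ by (2), apply $x_i\mathrel{+}=g(x_k)$, and undo the turn. This takes seven elementary shears between the blocks, or at most fourteen alternating layers once identities are inserted. Approximate each shift by (4). ∎

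### 3.2 Computing an address

**Lemma 3.2.** For continuous $\alpha:\mathbb R^n\to\mathbb R$, the map $u_2\mathrel{+}=\alpha(w)$ has cost at most $(2n+1)^2$.

*Proof.* Kolmogorov's theorem [11] states that, on any cube,
$$\alpha(w)=\sum_{q=1}^{2n+1}g_q(\Psi_q(w)),\qquad \Psi_q(w)=\sum_{p=1}^n\psi_{qp}(w_p),$$
with continuous univariate functions $g_q,\psi_{qp}$. (For $n=1$ this is trivial.) For each $q$, apply
$$u_1\mathrel{+}=\lambda\Psi_q(w),\qquad u_2\mathrel{+}=g_q(u_1/\lambda),\qquad u_1\mathrel{-}=\lambda\Psi_q(w).$$
These $2n+1$ elementary shears restore $u_1$ and add $g_q(\Psi_q(w)+u_1/\lambda)$ to $u_2$. Let $\lambda\to\infty$, and then enlarge the cube. ∎

Borrowing an occupied register and restoring it afterwards is a device of Ben-Or and Cleve [2].

### 3.3 Reading a table without transition errors

A *strip map* is a homeomorphism $V(u,w)=(\varphi_w(u),w)$ of $\mathbb R^d$ for which there is $R>0$ such that $\varphi_w(u)=u$ whenever $|u_2|\ge R$. Each $\varphi_w$ preserves the strip $|u_2|\le R$. Let $e:=(0,1)$. Given $w^1,\dots,w^N\in\mathbb R^n$ and $\Lambda>2R$, the corresponding *table* of $V$ is the planar homeomorphism
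$$T(u):=\begin{cases}\varphi_{w^k}(u-k\Lambda e)+k\Lambda e,& |u_2-k\Lambda|\le R,\quad 1\le k\le N,\\ u,&\text{otherwise.}\end{cases}\tag{5}$$

**Proposition 3.3 (Uniform lookup).** Let $V$ be a strip map. Suppose that $T\times\mathrm{id}$ and $T^{-1}\times\mathrm{id}$ have cost at most $M$ for every table $T$ of $V$. Then
$$\operatorname{cost}(V)\le1+(n+1)\big(2M+3(2n+1)^2\big).$$

*Proof.* Fix $r\ge R$. It suffices to approximate $V$ uniformly on $[-r,r]^d$ by maps of the stated cost.

**Step 1: a factorization into commuting maps.** Put
$$P_{w,t}(u):=\varphi_w\big(\varphi_w^{-1}(u)-te\big).$$
This is continuous in $(w,t,u)$, and $P_{w,t}P_{w,t'}=P_{w,t+t'}$. For $|u_2|\le r$, the point $u+2re$ is fixed by $\varphi_w$, so $\varphi_w(u)=P_{w,2r}(u+2re)$. Apply Lemma 2.2 to $[-r,r]^n$ and set $t_j:=2r\chi_j(w)$. On $[-r,r]^d$ we obtain
$$\varphi_w(u)=P_{w,t_n}\cdots P_{w,t_0}(u+2re).\tag{6}$$

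**Step 2: lookup of each factor.** Let $C_1,\dots,C_N$ be the cubes of $\mathcal B_j$, with centers $w^1,\dots,w^N$. Let $T_j$ be the table for these centers, with $\Lambda:=(2n+6)r$. Choose a continuous address $\alpha_j$ that equals $k$ on $C_k$. Define
$$U_j:\ u_2\mathrel{+}=\Lambda\alpha_j(w),\qquad S_j:\ u_2\mathrel{-}=2r\chi_j(w),$$
$$W_j:=U_j^{-1}\,(T_j\times\mathrm{id})\,S_j\,(T_j^{-1}\times\mathrm{id})\,U_j.\tag{7}$$
By Lemma 3.2, $\operatorname{cost}(W_j)\le2M+3(2n+1)^2$. All five factors fix $w$, and there are two cases.

If $\chi_j(w)=0$, the factors in (7) cancel, whatever the value of $\alpha_j(w)$. Thus $W_j$ acts as $P_{w,0}=\mathrm{id}$.

Otherwise $w$ lies in some $C_k$. The table shifted by $k\Lambda$ agrees with $\varphi_{w^k}$ on $|u_2|\le\Lambda-R$. Hence $W_j$ acts as $P_{w^k,t_j}$, provided that $\max(|u_2|,R)+2r\le\Lambda-R$. In the composition $W_n\cdots W_0(u+2re,w)$, the quantity $\max(|u_2|,R)$ is initially at most $3r$ and increases by at most $2r$ per factor. The condition therefore holds throughout.

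**Step 3: the error.** It follows that $W_n\cdots W_0(u+2re,w)$ is given by (6), except that each subscript $w$ is replaced by a point whose coordinates are within $\delta$ of those of $w$. The times $t_j\in[0,2r]$ are unchanged. By uniform continuity on compact sets, the error tends to zero as $\delta\to0$. The initial translation has cost one. ∎

Displacing a set from the support of a map, as in Step 1, is a standard way to produce commutators in transformation groups; see [3].

### 3.4 Tables of bounded cost

For a planar diffeomorphism $a$, define its volume-preserving lift to $\mathbb R^3$ by
$$\widehat a(u,v):=\big(a(u),\ v/\det Da(u)\big).$$
The chain rule gives $\widehat{ab}=\widehat a\,\widehat b$. If $a$ preserves area, then $\widehat a=a\times\mathrm{id}$.

**Lemma 3.4.** If $a$ is a planar one-coordinate map, then $\operatorname{cost}(\widehat a)$ is bounded by an absolute constant.

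*Proof.* First consider a shear $u_1\mathrel{+}=g(u_2,v)$ of $\mathbb R^3$. After $g$ is cut off for large $|u_2|$, this is a strip map whose tables are elementary shears. By Proposition 3.3 with $d=3$ and by (1), every shear that reads two variables has bounded cost.

By symmetry, we may assume that $a(u)=(h(u_1,u_2),u_2)$. Let $\bar h(\cdot,u_2)$ be the inverse of $h(\cdot,u_2)$. Apply
$$v\mathrel{+}=\lambda h(u_1,u_2),\qquad u_1\mathrel{-}=\bar h(v/\lambda,u_2),$$
followed by the quarter turn (2) on $(u_1,v)$. The result is
$$\Big(h(u)+v/\lambda,\ \ u_2,\ \ \lambda\big[\bar h(h(u)+v/\lambda,u_2)-u_1\big]\Big).$$
As $\lambda\to\infty$, this converges locally uniformly to $(h(u),u_2,v/\partial_1h(u))=\widehat a(u,v)$. ∎

This is a first-order version of the zero-padding construction in [10].

**Corollary 3.5.** Suppose that $V$ preserves volume and is a composition of three strip maps, each of which is a one-coordinate map. Then $\operatorname{cost}(V)=O(d^3)$.

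*Proof.* Use a common $R$ for the three factors. A table $T$ of $V$ preserves area. It is also the composition of the corresponding tables of the factors, which are planar one-coordinate maps. Taking $v=w_1$, we see that $T\times\mathrm{id}$ is a composition of three lifts, and so is its inverse. By Lemma 3.4, Proposition 3.3 applies with an absolute constant $M$. ∎

## 4 Fixed size: $O(d^9)$ hidden neurons

### 4.1 Sufficiency: one architecture for each $d\ge3$

It remains to split the target into boundedly many maps of the kind in Corollary 3.5. We factor it without regard to volume, and then correct the volume of each factor. Teshima et al. [16] use a factorization into one-coordinate maps whose length depends on the target. We need a uniform length.

**Proposition 4.1 (Bounded factorization).** Let $d\ge3$. On any compact set, a compactly supported diffeomorphism of $\mathbb R^d$ agrees with a composition of $O(d^6)$ compactly supported one-coordinate maps.

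**Lemma 4.2 (Smoothing and extension).** Every $f\in\mathcal V_d$ is a uniform limit on $Q$ of compactly supported volume-preserving diffeomorphisms of $\mathbb R^d$.

These are proved in Appendices A and B.1.

**The network.** Let $F$ be a volume-preserving diffeomorphism supported in a cube $Q'\supset Q$ centered at the origin. Then $F(Q')=Q'$. By Proposition 4.1, $F=a_N\cdots a_1$ on $Q'$, with $N=O(d^6)$. For $l=0,\dots,N$, set
$$G_l:=a_l\cdots a_1,\qquad \rho_l:=\det D(G_l^{-1}),\qquad K_l(x):=\Big(\int_0^{x_1}\rho_l(t,x_2,\dots,x_d)\,dt,\ x_2,\dots,x_d\Big).$$
The density $\rho_l$ is positive and equals $1$ outside a compact set. Hence $K_l$ is a one-coordinate map with $\det DK_l=\rho_l$, and $K_lG_l$ preserves volume. So does
$$V_l:=(K_lG_l)(K_{l-1}G_{l-1})^{-1}=K_l\,a_l\,K_{l-1}^{-1}.\tag{8}$$
We have $K_0=\mathrm{id}$. Also $\rho_N=1$ on $G_N(Q')=Q'$, so $K_N=\mathrm{id}$ on $Q'$. The product of the maps (8) therefore telescopes to
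$$F=V_N\cdots V_1\quad\text{on }Q'.$$

Suppose that $a_l$ changes $x_i$. Take $u=(x_1,x_i)$ if $i\ne1$, and $u=(x_1,x_2)$ otherwise. The three factors on the right of (8) change only $u$, and each is the identity for large $|u_2|$. Corollary 3.5 gives $\operatorname{cost}(V_l)=O(d^3)$. Thus $F$ agrees on $Q$ with a map of cost $O(d^9)$. With Lemmas 3.1 and 4.2, this proves our main result.

**Theorem 4.3 (Uniform universality at fixed size).** For every $d\ge3$ there is $L_d=O(d^9)$ with the following property. For every split of the coordinates, every $f\in\mathcal V_d$ and every $\varepsilon>0$, some $\Phi\in\mathcal N(L_d;\sigma)$ satisfies
$$\sup_{x\in Q}|f(x)-\Phi(x)|\le\varepsilon .$$
The activation $\sigma$ of (3) is the same for all $d$, $f$ and $\varepsilon$.

**Corollary 4.4 (Standard activations and collapse of depth).** Let $d\ge3$.

1. For every continuous nonpolynomial activation, the networks in $\mathcal C(L_d)$ whose shifts have one hidden layer form a universal class.
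2. Every additive coupling network, of any depth and with any sequence of splits, is a locally uniform limit of networks in $\mathcal N(L_d;\sigma)$.

*Proof.* Networks with one hidden layer and such an activation are dense in the continuous functions on compact sets [12]. Using them to approximate each shift gives the first claim. For the second, approximate the shifts by smooth ones, which gives a volume-preserving diffeomorphism of $\mathbb R^d$. Theorem 4.3 applies on every cube, because $\mathcal N(L_d;\sigma)$ is invariant under conjugation by dilations. ∎

**Remark 4.5 (Nonsmooth targets).** In dimension at least five, a compactly supported volume-preserving homeomorphism that is isotopic to a diffeomorphism is a uniform limit of volume-preserving diffeomorphisms [14]. On $\mathbb R^d$, the Alexander trick supplies the isotopy. For $d\ge5$, Theorem 4.3 therefore covers all compactly supported volume-preserving homeomorphisms as well.

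### 4.2 Necessity: the determinant, the dimension and the size

The following obstructions hold for arbitrary continuous shifts. Their proofs are in Appendix B.

**Proposition 4.6 (Determinant obstruction).** If an embedding $f$ of $Q$ is a uniform limit on $Q$ of additive coupling networks of any depths, then $\det Df=1$ on $Q$.

**Proposition 4.7 (Planar obstruction).** Let $d=2$. For every $L$ there is a smooth $f\in\mathcal V_2$ such that $\sup_Q|f-\Phi|\ge\frac14$ for all $\Phi\in\mathcal C(L)$.

Adding a rank argument, we obtain bounds on the minimal size in every dimension.

**Theorem 4.8 (Minimal size).** We have $\nu_2=\infty$. For $d\ge3$, we have $d\le\nu_d\le Cd^9$ with an absolute constant $C$.

## 5 Discussion

**Limitations.** The activation is explicit, but the weights are not given in closed form as they are in [4]. The construction uses large weights and cancellations between ill-conditioned layers, and we make no claim about training or finite precision. The approximation controls values and not derivatives. Some hypothesis on the domain is also unavoidable. For example, a map that separates two linked solid tori in $\mathbb R^3$ by translating one of them preserves volume, but coupling networks preserve linking numbers and cannot approximate it uniformly.

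**Open problems.** (i) What is the order of $\nu_d$? We have not optimized the exponent $9$. (ii) With wide shifts, can the depth of additive networks be independent of $d$? (iii) Can a fixed-size coupling network attain the metric-entropy bound on bit complexity, as the scalar networks of [4] do?

## Appendix A. Proof of Proposition 4.1

We reduce the problem from a cube to finitely many arcs. Along the arcs, one coordinate can serve as an address from which all the others are looked up.

For a diffeomorphism $F$ and a compact set $K$, let $\operatorname{len}(F,K)$ be the least number of one-coordinate maps whose composition agrees with $F$ on a neighborhood of $K$. We use four elementary facts.

**(F1)** On any compact set, a one-coordinate map $a$ agrees with a compactly supported one. Indeed, the isotopy $(1-t)\,\mathrm{id}+ta$ has velocity parallel to one axis. Cut off this velocity and integrate it.

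**(F2)** An affine map with positive determinant is a composition of $O(d^2)$ one-coordinate maps, by Gaussian elimination.

**(F3)** A smooth map $H:\mathbb R^d\to\mathbb R^d$ with $\|DH-I\|\le\frac12$ everywhere is a composition of $d$ one-coordinate maps (compare [16]). Indeed, $H^{(k)}:=(H_1,\dots,H_k,x_{k+1},\dots,x_d)$ is the identity plus a contraction, and hence a diffeomorphism. The map $H^{(k)}(H^{(k-1)})^{-1}$ changes only coordinate $k$.

**(F4)** If two diffeomorphisms $F,G$ agree on the support of $a$, then $FaF^{-1}=GaG^{-1}$.

### A.1 Conjugation on small cubes

**Lemma A.1.** Let $F$ be a diffeomorphism and let $K$ be compact. There is $\rho>0$ with the following property. Let $\mathcal B$ be a finite family of disjoint closed axis-parallel cubes that meet $K$ and have side at most $\rho$. If a one-coordinate map $a$ is supported in $\bigcup_{B\in\mathcal B}F^{-1}(\operatorname{int}B)$, then $FaF^{-1}$ is a composition of $O(d^3)$ one-coordinate maps.

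*Proof.* Fix $B\in\mathcal B$ with center $b$, and let $A$ be the affine tangent map of $F^{-1}$ at $b$. Multiply $A^{-1}F^{-1}-\mathrm{id}$ by a rescaled cutoff that equals $1$ near $B$ and is supported in the doubled cube. By Taylor's theorem, the product has derivative at most $C\rho$, where $C$ depends only on $F$, $K$ and $d$. For small $\rho$, facts (F1)–(F3) give a composition $P$ of $O(d^2)$ compactly supported one-coordinate maps with $P=F^{-1}$ on $B$.

Enlarge the cubes slightly to disjoint cubes $B^+$. Let $a_B$ equal $a$ on $F^{-1}(B)$, a set that $a$ preserves, and the identity elsewhere. Choose a homothety $h$ about $b$ with ratio so small that $ha_Bh^{-1}$ and all factors of $hPh^{-1}$ are supported in $B$. These conjugates are again one-coordinate maps.

On $B$, the map $h$ agrees with a composition $\widetilde h$ of $d$ one-coordinate maps supported in $B^+$. To see this, take the flows of $-\theta(x)(x_i-b_i)\partial_i$, where $\theta$ equals $1$ on $B$ and is supported in $B^+$. Then $G:=(hPh^{-1})\widetilde h$ equals $hF^{-1}$ on $B$. By (F4),
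$$Fa_BF^{-1}=G^{-1}(ha_Bh^{-1})\,G.$$
The right side has $O(d^2)$ factors, all supported in $B^+$.

Insert identities so that, for every $B$, the changed coordinates follow the same cyclic pattern $1,\dots,d,1,\dots,d,\dots$ of length $O(d^3)$. Factors for different cubes have disjoint supports. Those in the same position therefore merge into a single one-coordinate map. ∎

### A.2 Reduction to segments

**Lemma A.2.** Let $F$ be a compactly supported diffeomorphism. Suppose that $\operatorname{len}(F,\Gamma)\le M$ for every finite disjoint union $\Gamma$ of compact segments parallel to the first axis. Then $\operatorname{len}(F,K)=O(dM+d^6)$ for every compact $K$.

*Proof.* Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Choose $r$ so that $(-r,r)^d$ contains $K$ and the support of $F$, and put $I:=[-r-1,4r+1]$.

**Step 1: two covers.** Let $K':=I\times[-r-1,r+1]^{d-1}$, and take $\rho$ from Lemma A.1 for the compact set $F(K')$. Apply Lemma 2.2 to $F(K')$ with mesh $\rho$, and compose the partition of unity with $F$. This gives families $\mathcal B'_0,\dots,\mathcal B'_d$ and functions $\psi_0,\dots,\psi_d$ with sum $1$ on $K'$. The support of $\psi_l$ is a compact subset of
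$$O_l:=\bigcup_{B\in\mathcal B'_l}F^{-1}(\operatorname{int}B).$$
Choose $\delta<1$ so that, for each $l$, the closed $\sqrt d\,\delta$-neighborhood of this support lies in $O_l$. Apply Lemma 2.2 again, to $[-r,r]^{d-1}$ with mesh $\delta$. This gives $\mathcal B_j$ and $\chi_j$ for $0\le j<d$.

**Step 2: pushes along tubes.** Let $\xi_t$ be the flow of a smooth vector field on $\mathbb R$ that is supported in $I$ and equals $3r$ on $[-r,4r]$. Put
$$c_j(s,y):=\big(\xi_{-\chi_j(y)}(s),\,y\big),\qquad \tau(s,y):=(s+3r,y).$$
On $[-r,r]^d$ we have $c_0\cdots c_{d-1}\tau=\mathrm{id}$ and $F^{-1}\tau=\tau$. Hence
$$F=(Fc_0F^{-1})\cdots(Fc_{d-1}F^{-1})\,\tau\quad\text{on }[-r,r]^d.\tag{9}$$
It suffices to write each $Fc_jF^{-1}$ with $O(M+d^5)$ one-coordinate maps.

**Step 3: squeezing the tubes.** Fix $j$, and let $C_k$ be the cubes of $\mathcal B_j$, with centers $y^k$. Choose a smooth $\theta_k$ supported in $C_k$ that equals $1$ on a concentric cube containing $C_k\cap\operatorname{supp}\chi_j$. For $1\le i<d$ and $0\le l\le d$, define
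$$X_{i,l}:=-\sum_k\psi_l(s,y^k)\,\theta_k(y)\,(y_i-y_i^k)\,\partial_{y_i}.$$
The time-$t$ flow of $X_{i,l}$ is a one-coordinate map supported in $O_l$. For fixed $i$ these flows commute, because each $\psi_l(s,y^k)$ is constant along the flow lines. Let $p$ be the composition of all of them, grouped by $i$. By Lemma A.1, $FpF^{-1}$ is a composition of $O(d^5)$ one-coordinate maps, whatever the value of $t$.

The map $p$ preserves $s$. For $s\in I$, the coefficients $\psi_l(s,y^k)$ sum to $1$, so $p(s,y)=(s,\bar p(y))$ with $\bar p$ independent of $s$. Moreover, $\bar p$ contracts $C_k\cap\operatorname{supp}\chi_j$ toward $y^k$ by the factor $e^{-t}$. Thus $c':=pc_jp^{-1}$ changes only $s$. For large $t$, its support lies in any prescribed neighborhood of $\Gamma:=\bigcup_kI\times\{y^k\}$.

**Step 4: conclusion.** Choose a composition $G$ of $M$ one-coordinate maps that equals $F$ near $\Gamma$. Then choose $t$ so large that $G=F$ on the support of $c'$. By (F4),
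$$Fc_jF^{-1}=(FpF^{-1})^{-1}\,(Gc'G^{-1})\,(FpF^{-1}),$$
which has the required length. ∎

### A.3 Neighborhoods of arcs

An *arc system* is a smooth embedding $\gamma:J\to\mathbb R^d$, where $J\subset\mathbb R$ is a finite union of disjoint nondegenerate compact intervals. It is *$M$-straight* if a composition of $M$ one-coordinate maps sends $\gamma(s)$ to $(s,0)$ for all $s\in J$.

**Lemma A.3.** Let $d\ge3$ and let $F$ be a diffeomorphism. If $\gamma$ and $F\gamma$ are both $M$-straight, then $\operatorname{len}(F,\gamma(J))\le2M+O(d^2)$.

*Proof.* After composing with the two straightening maps, it suffices to treat a diffeomorphism $H$ that fixes $J\times\{0\}$ pointwise. Along this set,
$$DH(s,0)=\begin{pmatrix}1&*\\0&A(s)\end{pmatrix},\qquad\det A(s)>0.$$
Call $A$ the *normal derivative*. Normal derivatives multiply under composition.

**Step 1: rotations by arbitrary angles.** Let $\beta:\mathbb R\to\mathbb R$ be smooth, and combine two normal coordinates into $\zeta=y_p+iy_q$. For $\lambda>0$, consider the spiral $\kappa(s):=e^{\lambda s+i\beta(s)}$. Choose a smooth $g:\mathbb C\to\mathbb R$ that equals $\lambda^{-1}\log|\zeta|$ near $\kappa(J)$. Apply, in this order,
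$$\zeta\mathrel{+}=\kappa(s),\qquad s\mathrel{-}=2g(\zeta),\qquad\zeta\mathrel{-}=\kappa(-s),\qquad(s,\zeta)\mapsto(-s,-\bar\zeta).$$
The last map consists of two quarter turns, so there are eleven one-coordinate maps in all. For $s\in J$ they send
$$(s,0)\mapsto(s,\kappa(s))\mapsto(-s,\kappa(s))\mapsto(-s,0)\mapsto(s,0).$$
After the first three operations, the image of a normal vector $z\in\mathbb C$ has normal component
$$z-2\kappa'(s)\,dg(z)=z-2\big(1+i\beta'/\lambda\big)e^{i\beta}\operatorname{Re}\big(e^{-i\beta}z\big).$$
As $\lambda\to\infty$, this tends uniformly on $J$ to $-e^{2i\beta}\bar z$. The last operation turns the limit into $e^{-2i\beta}z$. Hence the normal derivative of eleven one-coordinate maps approximates a rotation by any smooth angle function, however often it winds.

**Step 2: general normal derivatives.** Apply QR elimination by plane rotations to $A(s)$. At each step, the pivot and the entry to be removed trace a smooth curve in $\mathbb R^2$. An arbitrarily small translation makes this curve avoid the origin, and it then has a smooth argument. Thus $A$ is uniformly approximated by a product of $O(d^2)$ smooth plane rotations and a smooth triangular matrix $R(s)$ with positive diagonal.

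Extend the angles and $R$ to $\mathbb R$, keeping the diagonal positive. The map $(s,y)\mapsto(s,R(s)y)$ is a composition of $d-1$ one-coordinate maps. With Step 1, we obtain a composition $G$ of $O(d^2)$ one-coordinate maps that fixes $J\times\{0\}$ and satisfies
$$D(G^{-1}H)(s,0)=\begin{pmatrix}1&b(s)\\0&E(s)\end{pmatrix},\qquad\|E(s)-I\|\le\tfrac1{16}.$$

**Step 3: the remainder.** Extend $b$ with compact support, and set $G'(s,y):=(s+\theta(y)\,b(s)y,\ y)$, where $\theta$ is a cutoff equal to $1$ near $0$. If $\theta$ has small support, then $G'$ is a one-coordinate map. The map $H':=G^{-1}HG'^{-1}$ fixes $J\times\{0\}$ and has derivative $\operatorname{diag}(1,E)$ there.

On a small $\eta$-neighborhood of $J\times\{0\}$ we therefore have $\|DH'-I\|\le\frac18$ and $|H'-\mathrm{id}|\le\eta/8$. Multiply $H'-\mathrm{id}$ by a cutoff that is supported in this neighborhood, equals $1$ near $J\times\{0\}$, and has gradient at most $3/\eta$. The product has derivative at most $\frac12$. By (F3), $\operatorname{len}(H',J\times\{0\})\le d$. ∎

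### A.4 Straightening arcs

**Lemma A.4.** For $d\ge3$, every arc system is $O(d^2)$-straight.

*Proof.* Suppose first that $(\gamma_2,\dots,\gamma_d)$ is itself an embedding of $J$. A smooth shear $x_1\mathrel{+}=g(x_2,\dots,x_d)$ then makes the first coordinate equal to the address $s$. The shears $x_i\mathrel{-}=\gamma_i(x_1)$, with $\gamma_i$ extended to $\mathbb R$, erase the other coordinates. Such an arc system is thus $d$-straight.

**Step 1: the case $d\ge4$.** The secant and tangent directions of $\gamma$ are parametrized by at most two variables, so they form a null set in $S^{d-1}$. After a rotation, none is parallel to the first axis. The preceding observation and (F2) finish this case.

**Step 2: horizontal arcs in $\mathbb R^3$.** From now on $d=3$. Suppose that each arc lies in a plane $x_3=\text{const}$. Choose a compactly supported smooth $g$ with $g(\gamma(s))=s$. For small $\eta>0$, the map $x_3\mathrel{+}=\eta g(x)$ is a one-coordinate map, and it makes the third coordinate an embedding of $J$. Hence $\gamma$ is $4$-straight.

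Call a compactly supported diffeomorphism *horizontal* if it preserves $x_3$. It sends segments parallel to the first axis to horizontal arcs. By Lemmas A.3 and A.2, there is an absolute constant $C$ such that
$$\operatorname{len}(H,K)\le C\quad\text{for every horizontal }H\text{ and every compact }K.\tag{10}$$

**Step 3: nested heights.** For a general arc system, write $z:=\gamma_3$. After a generic rotation, $(\gamma_1,\gamma_2)$ is an immersion with finitely many multiple points, none at an endpoint, as in a knot diagram. Call the parameters of these points *crossings*. After adding a generic linear function of $(x_1,x_2)$ to $x_3$, we also have $z'\ne0$ at the crossings.

A shear $x_3\mathrel{+}=g(x_1,x_2)$ can now replace $z$ by any smooth function that agrees with it near the crossings. We use this freedom to cut $J$ into *pieces* at finitely many points, including the endpoints of its intervals, so that:

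- $z'$ vanishes only at the interior cut points;
- $z$ has opposite signs at the two ends of every piece;
- the values of $|z|$ at the cut points decrease strictly from left to right.

To arrange this, give each crossing its own piece, and insert another piece wherever two adjacent ones would run in the same direction. Take all values at the cut points larger in modulus than the old $\max|z|$.

**Step 4: untangling.** We claim that a horizontal diffeomorphism carries $\gamma$ to $\gamma^0(s):=(s,0,z(s))$. Horizontal diffeomorphisms form a group, so we may use one for each piece, working from left to right.

Let $[s_0,s_1]$ be the next piece. Assume that $\gamma=\gamma^0$ on all earlier pieces. If $s_0$ is an interior cut point, assume this also on $[s_0,s_0+2\eta]$ for some small $\eta>0$, and put $s_*:=s_0+\eta$. Otherwise put $s_*:=s_0$.

By Step 3, $z([s_*,s_1])$ lies in an open interval $Z$ over which every earlier piece is a smooth graph. These graphs are disjoint. By isotopy extension, a height-preserving change of coordinates on $\mathbb R^2\times Z$ makes them vertical. Their complement becomes $P\times Z$, where $P$ is the plane minus finitely many points.

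In these coordinates, $\gamma$ and $\gamma^0$ have the form $(q_0(s),z(s))$ and $(q_1(s),z(s))$ for two paths $q_0,q_1$ in $P$. This holds from $s_*$ to $s_1$, and slightly beyond $s_1$ if $s_1$ is an interior cut point. The terminal ends of the paths are free, so each path can be retracted along itself. Since $P$ is connected, they are joined by a smooth homotopy $q_t$ in $P$. If $s_0$ is interior, the paths agree near $s_*$, and we keep the homotopy fixed there.

If $s_1$ is interior, then $z'(s_1)=0$, so $q_0'(s_1)$ and $q_1'(s_1)$ are nonzero. A small perturbation of the homotopy near $s=s_1$, away from $t=0,1$, makes the planar curve $t\mapsto q_t'(s_1)$ avoid the origin.

The resulting curves are immersed and avoid the earlier pieces. They are injective on $[s_0,s_1]$ because $z$ is strictly monotone there. A point just beyond an interior $s_1$ shares its height only with points of this piece near $s_1$. All the paths $q_t$ are injective on one common neighborhood of $s_1$, by compactness.

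Returning to the original coordinates, we obtain an isotopy of the earlier pieces together with $[s_0,s_1]$, extended slightly beyond $s_1$ if $s_1$ is interior. It fixes the earlier pieces and all heights. Extend its velocity to a compactly supported time-dependent vector field with zero third component. The time-one map is horizontal and advances the induction by one piece.

This proves the claim. By (10), boundedly many one-coordinate maps carry $\gamma$ to $\gamma^0$, and one more shear straightens $\gamma^0$. ∎

**Proof of Proposition 4.1.** By Lemmas A.4 and A.3, the hypothesis of Lemma A.2 holds with $M=O(d^2)$. Hence $\operatorname{len}(F,K)=O(d^6)$. By (F1), the factors can be taken compactly supported. ∎

## Appendix B. Remaining proofs of Section 4

### B.1 Proof of Lemma 4.2

**Step 1: smoothing.** Choose an open cube $\Omega\supset Q$ and a larger closed cube $Q^+$ in the domain of $f$, both centered at $0$. Mollification gives a smooth embedding $g$ of $Q^+$ that is arbitrarily $C^1$-close to $f$. The map
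$$K(x):=\Big(\int_0^{x_1}\det Dg(t,x_2,\dots,x_d)\,dt,\ x_2,\dots,x_d\Big)$$
is increasing in $x_1$ and uniformly close to the identity, so $K(Q^+)\supset\Omega$. Then $h:=gK^{-1}$ is a smooth embedding of $\Omega$ with determinant $1$, and it is uniformly close to $f$.

**Step 2: extension.** The maps $x\mapsto h(0)+(h(tx)-h(0))/t$ join $h$ to an affine map with determinant $1$, and the group of such affine maps is connected. Thus there is a smooth family $h_t$ of volume-preserving embeddings of $\Omega$ with $h_0=\mathrm{id}$ and $h_1=h$.

Its velocity $X_t$ is divergence-free on $h_t(\Omega)$, so the form $h_t^*(\iota_{X_t}\mathrm{vol})$ is closed. The Poincaré lemma on $\Omega$ gives a primitive that depends smoothly on $t$. Multiply the primitive by a cutoff that is compactly supported in $\Omega$ and equals $1$ near $Q$. Push it forward by $h_t$, extend it by zero, and take its exterior derivative. This defines a compactly supported divergence-free field that equals $X_t$ near $h_t(Q)$. Its time-one map agrees with $h$ on $Q$. ∎

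### B.2 Proof of Proposition 4.6

Let $\Phi_k\to f$ uniformly on $Q$. Each $\Phi_k$ is a homeomorphism that preserves volume and orientation. Take concentric closed balls $B'\subsetneq B\subset Q$. The set $f(B')$ has positive distance from $f(\partial B)$. Hence, for large $k$ and all $y\in f(B')$,
$$\deg(\Phi_k,B,y)=\deg(f,B,y)=\operatorname{sign}\det Df.$$
It follows that $\det Df>0$ and $f(B')\subset\Phi_k(B)$, so $|f(B')|\le|B|$. Conversely, every neighborhood of $f(B)$ contains $\Phi_k(B)$ for large $k$, so $|B|\le|f(B)|$. Letting $B'$ increase to $B$ gives $\int_B\det Df=|B|$ for every ball $B\subset Q$. ∎

### B.3 Proof of Proposition 4.7

Identify $\mathbb R^2$ with $\mathbb C$, and let $f(\zeta):=\zeta e^{iN|\zeta|^2}$, an area-preserving diffeomorphism. Fix $\Phi\in\mathcal C(L)$. For $r\in[\frac12,1]$, let $D_l(r)\ne0$ be the difference between the images of $r$ and $0$ after $l$ layers.

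A layer preserves one coordinate of this difference. If that coordinate is zero, both points receive the same shift and the whole difference is preserved. Thus $D_l(r)$ is never a negative multiple of $D_{l-1}(r)$. We can therefore choose continuous arguments $\vartheta_l(r)$ of $D_l(r)$ with $\vartheta_0=0$ and $|\vartheta_l-\vartheta_{l-1}|<\pi$. Consequently,
$$|\vartheta_L(1)-\vartheta_L(\tfrac12)|\le2\pi L.$$

If $\sup_Q|f-\Phi|<\frac14$, then $|D_L(r)-f(r)|<\frac12\le|f(r)|$. Hence $\vartheta_L(r)-Nr^2$ stays within $\pi/2$ of a fixed multiple of $2\pi$. This forces $\frac34N-\pi\le2\pi L$, which fails for large $N$. ∎

### B.4 Proof of Theorem 4.8

Proposition 4.7 gives $\nu_2=\infty$, and Theorem 4.3 gives the upper bound for $d\ge3$.

For the lower bound, let $\Phi\in\mathcal N(L;\phi)$ with $L<d$. Some unit vector $v$ is orthogonal to the output weights of all $L$ neurons, viewed as vectors in $\mathbb R^d$. Then $v\cdot(\Phi(x)-x)$ is constant. Take $f(x)=Ax$ with $A=\operatorname{diag}(2,\dots,2,2^{1-d})$. Since $|(A-I)v|\ge\frac12$, the function $v\cdot(f(x)-x)$ varies by at least $1$ on $Q$. Hence $\sup_Q|f-\Phi|\ge\frac12$, and $\nu_d\ge d$. ∎
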